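# Service Rate Regions of Folded-Cube Codes and the Cost of Systematic Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The service rate region (SRR) of a coded storage system consists of the request rates that its servers can sustain simultaneously. Ly and Soljanin proved that, within a family of MDS generator matrices, every additional systematic column strictly enlarges the SRR. This paper measures how badly that principle can fail when the designer may use any linear code. If $n$ servers cover a demand region, then trivially $n+i$ servers cover it with $i$ objects stored uncoded. We show that this bound is attained. For $k\ge 18$ objects and $0\le i\le k-10$, serving every request vector of total rate at most $2^{k-2}$ with $i$ systematic objects takes exactly $2^{k-1}+i$ unit-capacity servers. When all objects are systematic and $k$ is sufficiently large, it takes exactly $2^{k-1}+k-2$, and no region has a cost above $k-1$. We also give regions covered at code rate $1/2$ for which every systematic code is longer by a factor of at least $41/40$. The lower bounds hold for linear codes over every finite field. The constructions work in odd characteristic.

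## I. Introduction

A coded storage system can answer a request for a data object from several different groups of servers, which lets it absorb changes in object popularity. The *service rate region* (SRR) records this ability. For $k$ objects on $n$ servers, it is the polytope of request rates $(\lambda_1,\dots,\lambda_k)$ that can be routed without overloading a server [2]. It is a linear image of the fractional matching polytope of a recovery hypergraph [3]. The associated design problem asks for the fewest servers whose SRR covers a prescribed region [4].

Ly and Soljanin [1] studied MDS generator matrices with $i$ systematic columns whose recovery sets all have size $1$ or $k$. Their inclusion theorem states that the regions satisfy $\mathcal S_0\subsetneq\mathcal S_1\subsetneq\dots\subsetneq\mathcal S_k$, so in this family a systematic node is always better than the coded node it replaces. Outside the family, a non-systematic generator matrix can outperform a systematic one *of the same code*. Di Giusto, Ravagnani and Soljanin [5] showed this for three-dimensional MDS codes obtained from ovals. That advantage disappears once the designer may change the code (Example 1).

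The closest earlier comparison across different codes concerns private information retrieval (PIR) codes, in which every object must have a given number of disjoint recovery sets. Kurz and Yaakobi [6] showed that a binary PIR code with $6$ objects and $8$ such sets needs $19$ servers, whereas a systematic one needs $20$. We know of no earlier gap that grows with $k$, either for PIR codes or for SRRs.

This paper determines how large the gap can be. Let $N_i(\mathcal R)$ be the least number of unit-capacity servers with which a linear code having at least $i$ systematic objects covers the region $\mathcal R$. If a systematic node could always take the place of a coded one, $N_i(\mathcal R)$ would not depend on $i$. In any case $N_i(\mathcal R)\le N_0(\mathcal R)+i$. Let $\Delta_k$ be the simplex of request vectors of total rate at most $2^{k-2}$. We prove that

$$
N_i(\Delta_k)=
\begin{cases}
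2^{k-1}+i, & k\ge18,\ \ 0\le i\le k-10,\\
2^{k-1}+k-2, & i=k,\ \ k\text{ sufficiently large}.
\end{cases}
$$

In the first range every systematic node costs one full server, and no redesign of the code recovers any of that cost. The same values hold for PIR codes in odd characteristic. These codes have exponential length, but we also show that at code rate $1/2$ systematic encoding can increase the length by a factor of at least $41/40$.

The lower bounds build on the fractional vertex covers of [1]. They also use the entropy form of edge isoperimetry, known from lower bounds for two-query locally decodable codes [7], which were extended to arbitrary fields in [8]. Those bounds give the order of the exponent. Here we need the length to within one server, with recovery sets of all sizes allowed.

Section II fixes the model, and Section III gives the constructions. Section IV separates systematic from unrestricted codes. Section V describes the structure of nearly optimal codes, which Section VI uses to find the exact values. Section VII lists open questions.

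## II. Problem Formulation

We write $[k]=\{1,\dots,k\}$, $(a)^+=\max\{a,0\}$, and $\boldsymbol e_j$ for the $j$-th standard basis vector. Logarithms and entropies are in base $2$, and $0\log 0=0$.

### A. Recovery Sets and Service Rate Region

A storage system is a $k\times n$ matrix $\boldsymbol G$ of rank $k$ over a finite field $\mathbb F$. Its columns are the servers, or *nodes*. Repeated columns count as different nodes, and zero columns are allowed. The *weight* of a node is its number of nonzero coordinates.

A node is *systematic* for object $j$ if it is a nonzero multiple of $\boldsymbol e_j$. We write $s_j$ for the number of such nodes and put $\sigma=\sum_j s_j$. Object $j$ is *systematic* if $s_j\ge1$.

A *recovery set* for object $j$ is a minimal set of nodes whose span contains $\boldsymbol e_j$. By minimality, every node of the set has a nonzero coefficient in the resulting expression for $\boldsymbol e_j$. The region $\mathcal S(\boldsymbol G)$ consists of the vectors $\boldsymbol\lambda\ge\boldsymbol 0$ for which each $\lambda_j$ can be split among the recovery sets of object $j$ so that every node receives total rate at most $1$.

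We say that $\boldsymbol G$ *serves rate $t$* if $t\boldsymbol e_j\in\mathcal S(\boldsymbol G)$ for every $j$. By convexity, this means that $\mathcal S(\boldsymbol G)$ contains every $\boldsymbol\lambda\ge\boldsymbol0$ with $\sum_j\lambda_j\le t$.

**Remark 1.** If $\boldsymbol G$ serves rate $t$, so does any matrix obtained by deleting some rows and then some zero columns. Indeed, a recovery set for a remaining object still spans its basis vector.

### B. Fractional Vertex Covers

For $J\subseteq[k]$, a *cover for $J$* is a function $y\ge0$ on the nodes whose sum over every recovery set of every object in $J$ is at least $1$.

**Proposition 1** ([1, Proposition 2 and Remark 4]). *If $y$ is a cover for $J$ and $\boldsymbol\lambda\in\mathcal S(\boldsymbol G)$, then $\sum_{j\in J}\lambda_j\le\sum_{\boldsymbol x}y(\boldsymbol x)$.*

In particular, if $\boldsymbol G$ serves rate $t$, then at least $t$ nodes lie outside any hyperplane. The hyperplane misses some $\boldsymbol e_j$, so the indicator of its complement is a cover for $\{j\}$.

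### C. The Cost of Systematic Nodes

**Definition 1.** For a bounded region $\mathcal R\subset\mathbb R_{\ge0}^k$, let $N_i(\mathcal R)$ be the least $n$ such that some $k\times n$ matrix $\boldsymbol G$, over some finite field, has at least $i$ systematic objects and satisfies $\mathcal R\subseteq\mathcal S(\boldsymbol G)$. The *cost* of $i$ systematic objects is $N_i(\mathcal R)-N_0(\mathcal R)$.

The constructions behind our three theorems work over every field of odd characteristic. The theorems therefore remain true if any one such field is fixed in Definition 1.

### Main Notations Summary

- $k,\ n,\ i$: numbers of objects, nodes, and required systematic objects.
- $s_j,\ \sigma$: numbers of systematic nodes for object $j$ and in total.
- $\Delta_k$: the simplex $\{\boldsymbol\lambda\in\mathbb R^k_{\ge0}:\sum_j\lambda_j\le2^{k-2}\}$.
- $\boldsymbol Q_k$: the folded-cube matrix (Definition 2).
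- $u_j$: the defect in direction $j$ (Definition 3).

## III. Two Constructions

### A. Appending Systematic Nodes

**Proposition 2.** *Every bounded region satisfies $N_i(\mathcal R)\le N_0(\mathcal R)+i$ and $N_k(\mathcal R)\le N_0(\mathcal R)+k-1$.*

*Proof.* For the first bound, append $\boldsymbol e_1,\dots,\boldsymbol e_i$ to an optimal matrix. For the second, append all $k$ basis vectors and delete one old node. The requests that used this node have total rate at most $1$, so the new nodes can serve them. ∎

### B. The Folded-Cube Code

**Definition 2.** Let $\mathbb F$ have odd characteristic and let $k\ge2$. The *folded-cube matrix* $\boldsymbol Q_k$ has $2^{k-1}$ columns, one from each pair $\{\boldsymbol x,-\boldsymbol x\}$ with $\boldsymbol x\in\{\pm1\}^k$.

This is the $\pm1$ form of the Hadamard code with opposite columns identified. Storing only one of two opposite sign vectors is a known economy, used for example in low-access computation [9]. What we prove is its optimality for service.

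**Proposition 3.** *We have $\mathcal S(\boldsymbol Q_k)=\Delta_k$. Moreover, $N_k(\Delta_k)\le2^{k-1}+k-2$.*

*Proof.* Changing the sign of coordinate $j$ splits the nodes into $2^{k-2}$ disjoint pairs, each of which recovers $\boldsymbol e_j$. Thus $\Delta_k\subseteq\mathcal S(\boldsymbol Q_k)$. No node is systematic, so the constant $1/2$ is a cover for $[k]$. This gives the reverse inclusion.

Now delete any two nodes and append $\boldsymbol e_1,\dots,\boldsymbol e_k$. If the deleted nodes form a pair for object $j$, replace that pair by $\{\boldsymbol e_j\}$. Otherwise two pairs are lost. Replace one by $\{\boldsymbol e_j\}$, and the other by its surviving node together with all $\boldsymbol e_l$, $l\ne j$. ∎

**Example 1.** For $k=3$, the single parity-check code serves rate $2$ with four nodes. The three objects and their pairwise sums serve rate $3$ with six nodes. Concatenating these matrices gives a systematic code serving rate $n/2$ for every even $n\ge4$. The oval matrices of [5] have even length $n$ and region $\sum_j\lambda_j\le n/2$, so a systematic code of the same length covers their SRR.

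## IV. A Separation Theorem for $k\ge4$

In the family of [1], a systematic node helps to recover other objects exactly as well as a coded node does. When most recovery sets must be pairs, this is no longer true. To be useful for another object, a node of weight $1$ needs a partner of weight $2$. That partner in turn needs partners of weight $3$, and so on. We turn this observation into a vertex cover.

Let $\Delta_d^m$ denote the Cartesian product of $m$ copies of $\Delta_d$. It describes $m$ blocks of $d$ objects, with total demand at most $2^{d-2}$ in each block.

**Theorem 1.**

1. *For every $m\ge1$, we have $N_0(\Delta_4^m)\le8m$ and $N_{4m}(\Delta_4^m)\ge\frac{41}{40}\cdot8m$.*
2. *For every $k\ge4$, we have $N_0(\Delta_k)=2^{k-1}<N_k(\Delta_k)$.*

Fix $d\ge4$ and define

$$
\gamma_w=\binom{d-1}{w}^{-1}\sum_{v>w}\binom dv\quad(1\le w<d),\qquad \gamma_w=0\quad(w\ge d).
$$

For $w<d$ we can write

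$$
\gamma_w=\frac d{w+1}\sum_{a=0}^{d-1-w}\ \prod_{b=1}^a\frac{d-w-b}{w+1+b},
$$

so $\gamma_w$ is nonincreasing. The definition also gives

$$
(d-1)\gamma_1=2^d-d-1,\qquad \frac wd\gamma_{w-1}-\frac{d-w}d\gamma_w=1\quad(2\le w\le d).\tag{1}
$$

For $\eta>0$, put $\psi(0)=0$ and $\psi(w)=\frac12-\eta\gamma_w$ for $w\ge1$. Call $\eta$ *admissible* if $\psi\ge0$ and $\psi(a+b)\le\psi(a)+\psi(b)$ for all $a,b$. In that case $\psi$ is nondecreasing and at most $1/2$.

**Lemma 1 (Support Cover).** *If $\eta$ is admissible and $\Delta_d^m\subseteq\mathcal S(\boldsymbol G)$, then*

$$
(1+2\eta)\,n\ \ge\ m2^{d-1}+\frac\sigma d\Bigl(2\eta(2^d-1)-1\Bigr).\tag{2}
$$

*Proof.* **The cover.** Let $J$ contain one object from each block. If a node $\boldsymbol x$ has weight $w$ and has $h$ nonzero coordinates in $J$, set

$$
y(\boldsymbol x)=
\begin{cases}
\psi(w),&h=0,\\
1-\psi(w-1),&h=1,\\
1/2,&h\ge2.
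\end{cases}
$$

A recovery set for $j\in J$ contains a node with $h\ge1$. If it contains two, each contributes at least $1/2$.

Suppose it contains exactly one such node $\boldsymbol x$, of weight $w$. No other node can cancel a coordinate of $\boldsymbol x$ in $J$, so $h=1$. The other $w-1$ nonzero coordinates of $\boldsymbol x$ must be cancelled, so the weights of the other nodes sum to at least $w-1$. By subadditivity and monotonicity, those nodes contribute at least $\psi(w-1)$. Hence $y$ is a cover for $J$, and $m2^{d-2}\le\sum_{\boldsymbol x}y(\boldsymbol x)$.

**Averaging.** Choose the object of each block uniformly at random, and put $g=\frac12-\psi\ge0$. A node of weight $w\ge1$ has $\mathbb Eh=w/d$, whether or not its support lies in one block. Therefore $\Pr(h=1)\le w/d$ and $\Pr(h=0)\ge1-w/d$, so

$$
\mathbb E\,y(\boldsymbol x)-\frac12\ \le\ \frac wd\,g(w-1)-\frac{d-w}d\,g(w).
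$$

By (1), the right side equals $\eta$ for $2\le w\le d$. It equals $0$ for $w>d$, and $\eta+\frac1d\bigl(\frac12-\eta(2^d-1)\bigr)$ for $w=1$. Zero columns have $y=0$. Summing over the nodes gives

$$
m2^{d-2}\le\Bigl(\frac12+\eta\Bigr)n+\frac\sigma d\Bigl(\frac12-\eta(2^d-1)\Bigr),
$$

which is (2). ∎

*Proof of Theorem 1.* **Part 1.** The block-diagonal matrix with $m$ copies of $\boldsymbol Q_4$ covers $\Delta_4^m$ with $8m$ nodes. For $d=4$ we have $(\gamma_1,\gamma_2,\gamma_3)=(11/3,\,5/3,\,1)$. With $\eta=3/34$, the values of $34\psi$ are $0,6,12,14,17,17,\dots$, so $\eta$ is admissible. If all objects are systematic, then $\sigma\ge4m$, and (2) gives $40n\ge328m$.

**Part 2.** For $d=k\ge5$, take

$$
\eta=\frac1{4\gamma_1}=\frac{k-1}{4(2^k-k-1)}.\tag{3}
$$

Then $\psi(w)\in[1/4,1/2]$ for $w\ge1$, so $\eta$ is admissible. With $m=1$ and $\sigma\ge k$, inequality (2) gives

$$
(1+2\eta)(n-2^{k-1})\ \ge\ \eta(2^k-2)-1\ >\ \frac{k-1}4-1\ \ge\ 0.
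$$

Together with Part 1, this shows that $N_k(\Delta_k)>2^{k-1}$ for all $k\ge4$. If some object is not systematic, its recovery sets have size at least $2$, so $n\ge2^{k-1}$. Proposition 3 now gives $N_0(\Delta_k)=2^{k-1}$. ∎

**Example 2.** We have $N_0(\Delta_4)=8$ and $N_4(\Delta_4)=9$. For the upper bound, store a $2\times2$ array of objects with its row sums, column sums and total sum. Each object then has four disjoint recovery sets.

## V. Defects of Nearly Perfect Matchings

A code that serves rate $t$ with about $2t$ nodes must pair off almost all of its nodes for every object. This section shows that, for $t=2^{k-2}$, such a code has very few zero entries in each row.

### A. Defects and Isoperimetry

**Definition 3.** Let $X$ be a finite multiset of vectors. A *$j$-line* is a two-dimensional subspace containing $\boldsymbol e_j$. The *nodes on* a $j$-line $L$ are the members of $X$ that lie in $L$ and are not multiples of $\boldsymbol e_j$. Let $n_L$ be their number, and let $M_L$ be the size of the largest class of proportional ones. The *defect* of $X$ in direction $j$ is

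$$
u_j(X)=\#\{\text{zero vectors in }X\}+\sum_L(2M_L-n_L)^+.
$$

We use three immediate properties.

- Removing one node changes $u_j$ by at most $1$.
- The defect is additive over any partition of $X$ that keeps the nodes on each $j$-line together.
- If $l\ne j$, the nodes on a $j$-line either all have $x_l=0$ or all have $x_l\ne0$. In the latter case they share the ratio $x_a/x_l$ for every $a\ne j$.

**Lemma 2.** *In any valid allocation, the two-node recovery sets for object $j$ inside a set $X$ of nodes carry total rate at most $(|X|-u_j(X))/2$. Moreover, if $\boldsymbol G$ serves rate $t$, then*

$$
u_j(\boldsymbol G)\le3(n-2t+s_j).\tag{4}
$$

*Proof.* A two-node recovery set consists of non-proportional nodes on one $j$-line $L$. The total rate of such sets on $L$ is at most $\min\{n_L/2,\ n_L-M_L\}$. Summing over $L$ proves the first claim.

For (4), define $y$ as follows. Put $y=1$ on the systematic nodes for $j$ and $y=0$ on zero columns. On a line with $2M_L>n_L$, put $y=1/3$ on the largest class and $y=2/3$ on the other nodes. On all other lines put $y=1/2$. Recovery sets of size one, two, and at least three are all covered. Proposition 1 gives $t\le(n+s_j)/2-u_j(\boldsymbol G)/6$. ∎

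The next lemma is a projective version of the entropy argument in [7]. Its proof is in the Appendix.

**Lemma 3.** *Let $X$ be a nonempty finite multiset in $\mathbb F^\kappa$, where $\kappa\ge2$. Then*

$$
\sum_{j}u_j(X)\ \ge\ |X|\bigl(\kappa-1-\log|X|\bigr).\tag{5}
$$

*If $x_l\ne0$ for all $\boldsymbol x\in X$, then (5) holds with the term $j=l$ omitted. In that case, for $a\ne l$ and $\boldsymbol x$ uniform in $X$, we also have*

$$
H(x_a/x_l)\ \le\ \log|X|-(\kappa-2)+\frac1{|X|}\sum_{j\ne a,l}u_j(X).\tag{6}
$$

Suppose that a matrix with $\kappa\ge3$ rows and $n$ columns serves rate $t$, and that $z$ of its nodes have $x_l=0$. Apply (5) to these nodes, viewed in $\mathbb F^{\kappa-1}$. For $j\ne l$, their defect is at most that of the whole matrix, which is bounded by (4). Since $\sum_{j\ne l}s_j\le z$, we obtain

$$
z(\kappa-5-\log z)\ \le\ 3(\kappa-1)(n-2t).\tag{7}
$$

For $z=0$, inequality (7) follows directly from (4).

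### B. Structure of Nearly Optimal Codes

From now on, $t=2^{k-2}$. This value stays fixed when rows are deleted.

**Lemma 4.** *Let $k\ge18$, and let $\boldsymbol G$ serve rate $t$ with $n\le2t+k$ nodes.*

1. *Every row of $\boldsymbol G$ has at most $6k^2$ zeros.*
2. *For all $a\ne l$ there is a two-element set $V\subseteq\mathbb F$ such that $x_a/x_l\in V$ for all but $O(k^2)$ of the nodes with $x_l\ne0$. The implied constant is absolute.*

*Proof.* **Total defect.** Apply Lemma 1 with $m=1$, $d=k$ and $\eta$ as in (3). For $k\ge18$ we have $2\eta n\le k/4$ and $2\eta(2^k-1)-1\ge(k-3)/2$. Hence

$$
\sigma\le\frac{2k}{k-3}\cdot\frac{5k}4\le3k.
$$

By (4), $\sum_ju_j(\boldsymbol G)\le3k^2+9k\le4k^2$.

**Part 1.** Let $A$ consist of the nodes with $x_l\ne0$. By Proposition 1, $|A|\ge t$. Since $u_j(A)\le u_j(\boldsymbol G)$ for $j\ne l$, Lemma 3 gives $|A|\log(2t/|A|)\le4k^2$. If $|A|<2t$, then

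$$
|A|\ln\frac{2t}{|A|}\ \ge\ |A|\Bigl(1-\frac{|A|}{2t}\Bigr)\ \ge\ \frac{2t-|A|}2.
$$

So in all cases $|A|\ge2t-(8\ln2)k^2$, and $n-|A|\le k+(8\ln2)k^2\le6k^2$.

**Part 2.** Let $\boldsymbol x$ be uniform in $A$. By (6), $H(x_a/x_l)\le1+O(k^2/t)$. Each hyperplane $x_a=cx_l$ contains at most $n-t\le t+k$ nodes. Thus every value of the ratio has probability at most $1/2+O(k^2/t)$.

Let $V$ hold the two likeliest values, and let $\rho$ be the probability of falling outside $V$. Each value outside $V$ has probability at most $1/3$. Therefore

$$
H(x_a/x_l)\ \ge\ (1-\rho)\bigl(1-O(k^2/t)\bigr)+\rho\log3.
$$

Comparing the two bounds gives $\rho=O(k^2/t)$. ∎

We now delete rows one at a time. At each step, (7) halves the bound on the number of zeros.

**Lemma 5 (Row Deletion).** *Let $k\ge18$, and let $(D,\kappa_0)$ be $(11,10)$ or $(3,14)$. Suppose that $\boldsymbol G$ serves rate $t$ with $n\le2t+k-D$ nodes, and that every object $j>\kappa_0$ is systematic. Choose one systematic node for each such object. For $\kappa_0\le\kappa\le k$, obtain $\boldsymbol G^{(\kappa)}$ by deleting the rows and the chosen nodes of all objects $j>\kappa$. Then the first row of $\boldsymbol G^{(\kappa_0)}$ has at most $2^{\kappa_0-6}$ zeros.*

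*Proof.* For both parameter pairs,

$$
3(\kappa-1)(\kappa-D)<2^{\kappa-6}\qquad\text{for all }\kappa>\kappa_0.\tag{8}
$$

Indeed, for $D=3$ and $\kappa=15$ this reads $504<512$, and afterwards the left side less than doubles at each step. That also settles $D=11$ for $\kappa\ge15$. For $D=11$ and $\kappa=11,\dots,14$, the left sides are $0,33,72,117$ and the right sides are $32,64,128,256$.

By Remark 1, $\boldsymbol G^{(\kappa)}$ serves rate $t$. It has at most $2t+\kappa-D$ nodes. Let $z_\kappa$ count the zeros in its first row, so that $z_{\kappa-1}\le z_\kappa$. We show by downward induction that $z_\kappa\le2^{\kappa-6}$.

For $\kappa=k$, Lemma 4 gives $z_k\le6k^2\le2^{k-6}$. Suppose the bound holds for some $\kappa>\kappa_0$. The function $z(\kappa-5-\log z)$ is concave, and it equals $2^{\kappa-6}$ at both ends of the interval $[2^{\kappa-7},2^{\kappa-6}]$. By (7) and (8), $z_\kappa$ cannot lie in this interval. Hence $z_{\kappa-1}\le z_\kappa<2^{\kappa-7}$. ∎

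## VI. Characterizing the Minimum Number of Servers

### A. $N_i(\Delta_k)$ when $i\le k-10$

**Theorem 2.** *For $k\ge18$ and $0\le i\le k-10$,*

$$
N_i(\Delta_k)=2^{k-1}+i.
$$

*Consequently, in this range the largest cost of $i$ systematic objects, over all bounded regions, is exactly $i$.*

*Proof.* Propositions 2 and 3 give the upper bounds. Suppose that a matrix with at least $i$ systematic objects serves rate $t$ with at most $2t+i-1$ nodes. Append $k-10-i$ suitable basis vectors and reorder the rows. We obtain a matrix with at most $2t+k-11$ nodes in which objects $11,\dots,k$ are systematic.

Apply Lemma 5 with $(D,\kappa_0)=(11,10)$. The matrix $\boldsymbol G^{(10)}$ serves rate $t$ with at most $2t-1$ nodes, and its first row has $z\le16$ zeros. Inequality (7) then reads $0\le z(5-\log z)\le-27$, a contradiction. ∎

### B. $N_k(\Delta_k)$ for Systematic Coding

When all objects are systematic, Proposition 3 removes two coded nodes. We show that no code saves a third. The first step limits the help that systematic nodes can give to dense nodes.

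**Lemma 6.** *Let $\kappa\ge7$ and $c\in\{0,1\}$. Let $Y$ be a multiset of at most $2t-3$ vectors in $\mathbb F^\kappa$, each with at most $c$ zero coordinates. If $[\boldsymbol I_\kappa\mid Y]$ serves rate $t$, then $u_j(Y)\le1+2c$ for every $j$. If $c=0$, then also $|Y|=2t-3$.*

*Proof.* Take an allocation of rate $t$ for object $j$, and divide its recovery sets into five types:

- rate $r_0$ goes to sets with no node of $Y$;
- rate $r_1$ goes to sets with exactly one node of $Y$;
- rate $r_2$ goes to sets consisting of two nodes of $Y$;
- rate $r_2'$ goes to the other sets with exactly two nodes of $Y$;
- rate $r_3$ goes to sets with at least three nodes of $Y$.

The only set of the first type is $\{\boldsymbol e_j\}$, so $r_0\le1$. Counting the load on $Y$ gives

$$
2t-2r_0-r_1+r_3\ \le\ |Y|\ \le\ 2t-3,\tag{9}
$$

and hence $r_1\ge1+r_3$.

Next count the load on the $\kappa-1$ nodes $\boldsymbol e_l$ with $l\ne j$. A set of the second type uses at least $\kappa-1-c$ of them, and a set of the fourth type uses at least one. Thus

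$$
(\kappa-1-c)\,r_1+r_2'\le\kappa-1.
$$

Since $r_1\ge1$, we get $r_2'\le c$. We also get $r_1=1$ if $c=0$, and $r_1\le6/5$ if $c=1$. By Lemma 2,

$$
u_j(Y)\ \le\ |Y|-2r_2\ \le\ 2(r_0+r_1+r_2'+r_3)-3\ \le\ 4r_1+2c-3.
$$

Defects are integers, so $u_j(Y)\le1+2c$. For $c=0$, inequality (9) gives $|Y|\ge2t-3$. ∎

We also need the sunflower lemma of Erdős and Rado [10]. It states that any family of more than $s!\,(p-1)^s$ distinct sets of size $s$ contains $p$ sets whose pairwise intersections are all equal. The common intersection is the *core*, and the rest of each set is its *petal*.

**Theorem 3.** *For all sufficiently large $k$,*

$$
N_k(\Delta_k)=2^{k-1}+k-2.
$$

*Consequently, for such $k$ the largest cost of fully systematic encoding, over all bounded regions, is $k-2$ or $k-1$.*

*Proof.* By Propositions 2 and 3 and Theorem 1, it suffices to rule out a matrix $[\boldsymbol I_k\mid Y_0]$ that serves rate $t$ with $|Y_0|\le2t-3$. Suppose that one exists.

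**Selecting rows.** Let $Z_l$ be the set of nodes of $Y_0$ with $x_l=0$. Place row $l$ first and apply Lemma 5 with $(D,\kappa_0)=(3,14)$, taking the chosen nodes from $\boldsymbol I_k$. This gives $|Z_l|\le256$ for every $l$.

Pad each $Z_l$ to size $257$ with elements used nowhere else, and apply the sunflower lemma. For large $k$, at least $2k^{1/300}$ of the sets $Z_l$ have a common pairwise intersection. Keeping at least half of them, we get a set $K$ of $\kappa\ge k^{1/300}$ rows for which the petals of the $Z_l$ are either all empty or all nonempty.

Delete the rows outside $K$, the corresponding columns of $\boldsymbol I_k$, and the nodes of the core, which have become zero. By Remark 1, the resulting matrix $[\boldsymbol I_\kappa\mid Y]$ serves rate $t$. Each node of $Y$ has at most one zero, so Lemma 6 gives $u_j(Y)\le3$ for all $j\in K$.

**The petals are empty.** Suppose that the petals $T_l$, $l\in K$, are nonempty. They are disjoint, and $T_l$ is exactly the set of nodes of $Y$ with $x_l=0$. Hence $u_j(Y)\ge\sum_{l\ne j}u_j(T_l)$.

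Since $1\le|T_l|\le256$, inequality (5) in $\mathbb F^{\kappa-1}$ gives $\sum_{j\ne l}u_j(T_l)\ge\kappa-10$. Summing over $l$ yields $3\kappa\ge\kappa(\kappa-10)$, which is false for large $k$.

Thus no node of $Y$ has a zero coordinate. Lemma 6 with $c=0$ gives

$$
|Y|=2t-3,\qquad u_j(Y)\le1\quad(j\in K).\tag{10}
$$

**Projecting to a three-dimensional cube.** Fix distinct rows $l,a_1,a_2,a_3\in K$, and put

$$
\tau(\boldsymbol x)=\bigl(x_{a_1}/x_l,\ x_{a_2}/x_l,\ x_{a_3}/x_l\bigr).
$$

Apply Lemma 4 to the original matrix. It gives a cube $\mathcal V=V_1\times V_2\times V_3$, with $|V_h|=2$, such that the set $W$ of nodes of $Y$ with $\tau(\boldsymbol x)\notin\mathcal V$ has size $O(k^2)$.

For $j\in K\setminus\{l,a_1,a_2,a_3\}$, the map $\tau$ is constant on the nodes of each $j$-line, so $u_j(W)\le u_j(Y)\le1$. In the other four directions, $u_j(W)\le|W|$. By (5),

$$
|W|\bigl(\kappa-5-\log|W|\bigr)\le\kappa-4.
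$$

If $W$ is nonempty, then $\log|W|=O(\log k)=o(\kappa)$. It follows that $|W|\le1$ for large $k$.

**Counting modulo $8$.** Let $f(\boldsymbol v)$ be the number of nodes of $Y$ that $\tau$ maps to $\boldsymbol v\in\mathcal V$. Let $\partial f$ be the sum of $|f(\boldsymbol v)-f(\boldsymbol v')|$ over the twelve edges of $\mathcal V$.

The nodes of $Y\setminus W$ on an $a_h$-line map to the two ends of one edge in direction $h$. Two of them are proportional exactly when they have the same image. The defect of the line is therefore the absolute difference of the counts at the two ends. By the triangle inequality,

$$
\partial f\le\sum_{h=1}^3u_{a_h}(Y\setminus W).
$$

On the other hand, $\partial f$ is the sum of the edge boundaries of the level sets $\{f\ge b\}$, $b=1,2,\dots$. A nonempty proper subset of the cube has at least three boundary edges, with equality only for a single vertex or its complement. There are two cases.

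*Case 1: $W$ is empty.* By (10), $\partial f\le3$. So $f$ is constant, except possibly at one vertex where it differs by $1$. Hence $|Y|\equiv0$ or $\pm1\pmod8$.

*Case 2: $W=\{\boldsymbol p\}$.* We may assume that the first coordinate of $\tau(\boldsymbol p)$ lies outside $V_1$. For $h=2,3$, the node $\boldsymbol p$ is alone on its $a_h$-line, so (10) forces $u_{a_h}(Y\setminus W)=0$. Also $u_{a_1}(Y\setminus W)\le2$. Thus $\partial f\le2$, the function $f$ is constant, and $|Y|\equiv1\pmod8$.

Both cases contradict $|Y|=2^{k-1}-3\equiv5\pmod8$. ∎

**Remark 2.** The matrices attaining Theorems 2 and 3 give every object $2^{k-2}$ disjoint recovery sets. Conversely, any matrix with this property serves rate $2^{k-2}$. In the same ranges, the theorems therefore give the exact minimum length of linear $2^{k-2}$-PIR codes with at least $i$ systematic objects, over any finite field of odd characteristic.

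### C. The Range $k-10<i<k$

We have not determined these nine values. Appending basis vectors shows that $N_k(\Delta_k)\le N_i(\Delta_k)+k-i$. So for sufficiently large $k$, Theorem 3 gives

$$
2^{k-1}+i-2\ \le\ N_i(\Delta_k)\ \le\ 2^{k-1}+i.
$$

The formula of Theorem 2 does not extend to $i=k-2$, as the next example shows.

**Example 3.** Work over $\mathbb F_3$ with $k\ge4$, and let $\boldsymbol 1$ be the all-one vector of length $k-2$. From $\boldsymbol Q_k$, delete the nodes $(1,1,\boldsymbol1)$, $(-1,1,\boldsymbol1)$ and $(1,-1,\boldsymbol1)$, taken up to sign. Append $\boldsymbol p_1=(1,0,-\boldsymbol1)$, $\boldsymbol p_2=(0,1,-\boldsymbol1)$ and $\boldsymbol e_3,\dots,\boldsymbol e_k$.

Object $1$ loses two pairs and gains $\{\boldsymbol p_1,\boldsymbol e_3,\dots,\boldsymbol e_k\}$ and $\{\boldsymbol p_2,(-1,-1,\boldsymbol1)\}$. Object $2$ is symmetric.

An object $j\ge3$ loses three pairs. One is replaced by $\{\boldsymbol e_j\}$. Another is restored through the identity $\boldsymbol p_1+\boldsymbol p_2=(1,1,\boldsymbol1)$. The last is replaced by the two remaining unpaired nodes together with all $\boldsymbol e_l$, $l\ge3$, $l\ne j$. Hence $N_{k-2}(\Delta_k)\le2^{k-1}+k-3$.

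## VII. Conclusions and Future Work

The inclusion theorem of [1] shows that systematic nodes are always worth having within one family of MDS matrices. Among all linear codes, they can be as costly as is logically possible. For $k\ge18$, each of the first $k-10$ systematic objects can require a whole extra server. For large $k$, a fully systematic code can require $k-2$ extra servers, and it never requires more than $k-1$.

Several questions remain. We do not know whether some region has cost $k-1$. The threshold on $k$ in Theorem 3 comes from the sunflower lemma and is enormous, and we have not tried to reduce it. By Theorem 1 and Proposition 2, the supremum of $N_k(\mathcal R)/N_0(\mathcal R)$ lies between $41/40$ and $2$, but its value is open. Finally, the folded-cube code needs $1\ne-1$, so our results do not determine the worst-case cost when the field must have characteristic $2$.

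## Appendix: Proof of Lemma 3

A random variable whose likeliest value has probability $p$ has entropy at least $1-(2p-1)^+$. For $p\le1/2$, this follows from $H\ge\log(1/p)$. For $p\ge1/2$, the entropy is at least the binary entropy of $p$, which is at least $2(1-p)$ by concavity.

Let $\boldsymbol x$ be uniform in $X$. Let $P_j$ be the span of the truncated vector $(x_j,\dots,x_\kappa)$, with $P_{\kappa+1}$ constant. Let $L_j$ be the span of $\boldsymbol x$ and $\boldsymbol e_j$. Then $P_{j+1}$ is a function of $P_j$, and it is also a function of $L_j$. Let $b_j$ count the members of $X$ whose last nonzero coordinate is $j$. We claim that

$$
|X|\,H(P_j\mid L_j)\ \ge\ |X|-u_j(X)-b_j.\tag{11}
$$

A vector on no $j$-line is either zero, and counted in $u_j(X)$, or a nonzero multiple of $\boldsymbol e_j$, and counted in $b_j$. It remains to bound the contribution $n_LH(P_j\mid L_j=L)$ of each $j$-line $L$ with $n_L>0$.

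*Case 1: some coordinate after $j$ is not identically zero on $L$.* Truncation to the coordinates $j,\dots,\kappa$ is then injective on $L$. So $P_j$ distinguishes non-proportional nodes on $L$, and the contribution is at least $n_L-(2M_L-n_L)^+$.

*Case 2: all coordinates after $j$ vanish on $L$.* Suppose that $\alpha$ nodes on $L$ have $x_j=0$ and $\beta$ nodes have $x_j\ne0$. The former are proportional, so $\alpha\le M_L$. The latter are counted in $b_j$. Since $P_j$ distinguishes the two kinds, the contribution is at least

$$
2\min\{\alpha,\beta\}\ \ge\ n_L-(\alpha-\beta)^+-\beta\ \ge\ n_L-(2M_L-n_L)^+-\beta.
$$

Summing over the lines proves (11).

We have $H(P_j\mid P_{j+1})\ge H(P_j\mid L_j)$. The chain rule therefore gives, for $1\le r\le\kappa+1$,

$$
\log|X|\ \ge\ H(P_1)\ \ge\ H(P_r)+\sum_{j<r}\Bigl(1-\frac{u_j(X)+b_j}{|X|}\Bigr).
$$

Taking $r=\kappa+1$ and using $\sum_jb_j\le|X|$ proves (5).

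If $x_l\ne0$ throughout $X$, reorder the coordinates so that $l=\kappa$ and $a=\kappa-1$. Then $b_j=0$ for $j<\kappa$. Taking $r=\kappa$ proves (5) without the term $j=l$. Taking $r=\kappa-1$ proves (6), because $P_{\kappa-1}$ and $x_a/x_l$ determine each other. ∎
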